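# MARKOV CHAIN DECOMPOSITION WITHOUT REVERSIBILITY

Claude

*Autonomous unpublished manuscript*

The State Decomposition Theorem of Madras and Randall bounds the spectral gap of a reversible Markov chain by the gaps of its restrictions to overlapping subsets and the gap of a chain that records the overlaps. We prove a version that holds for every Markov chain with a stationary distribution. The gap is the singular value gap, which detects the acceleration caused by nonreversibility, and a chain is restricted to a subset by reversing time whenever it tries to leave. For reversible chains both notions are the usual ones. We also replace the factor $\Theta^{-2}$, where $\Theta$ is the maximum overlap, by $\Theta^{-1}$, and show that this is best possible for every $\Theta\ge2$. A second theorem allows the motion between the subsets to be nonreversible too. As an application we find the order of the gap of a persistent random walk on an arbitrary connected union of cubes.

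**1. Introduction and main results.** Imagine that you have given a Markov chain some momentum, and that it now explores each simple region of its state space much faster than a reversible chain would. You would like to conclude that the whole chain is faster by the same factor. Decomposition theorems are designed for conclusions of this kind, but they rest on the Dirichlet form, which does not see the momentum. Our purpose is to prove decomposition theorems that do.

Let $P$ be a Markov kernel on a standard Borel space $\Omega$, with stationary distribution $\pi$. All sets and functions are measurable, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(\pi)$. Let $P^*$ be the time reversal of $P$, so that

$$Q(dx,dy):=\pi(dx)P(x,dy)=\pi(dy)P^*(y,dx).$$

Put $L=I-P$. Following Chatterjee (2025), define

$$\operatorname{Gap}(P):=\inf\Big\{\|Lu\| : \|u\|=1,\ \int u\,d\pi=0\Big\}.\tag{1}$$

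For a reversible chain this is the ordinary spectral gap. In general its reciprocal is the time scale on which empirical averages converge [Chatterjee (2025); see also Xu (2026)]. Also, running the chain for a geometric number of steps with mean $1/\operatorname{Gap}(P)$ at least halves the $\chi^2$ distance to $\pi$ (see Section 2). The gap alone does not control the distribution at a fixed time, since the chain may be periodic.

We shall need the gap of a stationary process $X_0,X_1,\dots$ that may not be Markov. For $\lambda>0$, let $N=N_\lambda$ be independent of the process, with

$$\Pr(N=t)=\lambda(1+\lambda)^{-t-1}\qquad(t=0,1,\dots),$$

so that $N$ has mean $1/\lambda$. The *gap of the process* is the supremum of those $\lambda$ for which

$$\operatorname{Cov}\big(f(X_0),f(X_N)\big)\le\tfrac12\operatorname{Var}f(X_0)\quad\text{for all square-integrable }f.\tag{2}$$

(It is $0$ if there is no such $\lambda$.) For a Markov chain this number is exactly (1), by Lemma 2.1.

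We can now say what a piece of $P$ is. Let $\pi[A]>0$, and let $\pi_A$ be $\pi$ conditioned on $A$. Consider the following chain $(X_t,S_t)$ on $A\times\{+,-\}$.

> From $(x,+)$ propose $y$ according to $P(x,\cdot)$, and from $(x,-)$ propose $y$ according to $P^*(x,\cdot)$. If $y\in A$, move to $y$ and keep the sign. Otherwise stay at $x$ and change the sign.

The product of $\pi_A$ with a uniform sign is stationary. Indeed, the mass entering $B\times\{+\}$ is proportional to $Q(A\times B)+Q(A^c\times B)=\pi[B]$, and likewise for the other sign. We call the stationary process $(X_t)$ the *restriction of $P$ to $A$*, and denote it by $P_{[A]}$. It depends only on $\pi_A$ and on the transitions of $P$ inside $A$. If $P$ is reversible, the sign plays no role, and $P_{[A]}$ is the usual restriction by rejection.

Let $A_1,\dots,A_m$ ($m\ge2$) be sets of positive measure that cover $\Omega$. Write

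$$n(x):=|\{i:x\in A_i\}|,\qquad\theta:=\min_x n(x),\qquad\Theta:=\max_x n(x).$$

To avoid trivialities, assume that some $\pi_{A_i}$ is not a point mass, so that its restriction has a finite gap. As in Madras and Randall (2002), let $P_H$ be the reversible chain on $\{1,\dots,m\}$ with

$$P_H(i,j):=\frac{\pi[A_i\cap A_j]}{\Theta\,\pi[A_i]}\qquad(i\ne j).\tag{3}$$

**THEOREM 1.1 (Cover Decomposition Theorem).** *For every Markov kernel $P$ with stationary distribution $\pi$, reversible or not,*

$$\operatorname{Gap}(P)\ \ge\ \frac{\theta}{\Theta}\,\operatorname{Gap}(P_H)\,\min_{i}\operatorname{Gap}(P_{[A_i]}).\tag{4}$$

Theorem 1.1 of Madras and Randall (2002) is the same inequality for reversible $P$, with $\Theta^{-2}$ in place of $\theta/\Theta$. Note that $\theta\ge1$.

Because $P_H$ is reversible, (4) treats the motion between pieces as diffusive. Our second theorem also takes advantage of a drift between pieces. Choose functions $\psi_i\ge0$ with $\sum_i\psi_i=1$, such that $\psi_i$ vanishes off $A_i$ and $p_i:=\int\psi_i\,d\pi>0$. Let $\kappa_{xy}$ be the following coupling of the probability vectors $\psi(x)$ and $\psi(y)$:

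$$\kappa_{xy}(i,i):=\min\{\psi_i(x),\psi_i(y)\},\qquad
\kappa_{xy}(i,j):=\frac{(\psi_i(x)-\psi_i(y))_+\,(\psi_j(y)-\psi_j(x))_+}{\sum_l(\psi_l(x)-\psi_l(y))_+}\quad(i\ne j),$$

with $0/0=0$. Define

$$P_\psi(i,j):=\frac1{p_i}\iint\kappa_{xy}(i,j)\,Q(dx,dy),\qquad
\eta:=\max_i\,\operatorname*{ess\,sup}_x\int(\psi_i(x)-\psi_i(y))_+\,P(x,dy).$$

The chain $P_\psi$ has stationary distribution $p$ and need not be reversible. If the $A_i$ are disjoint, then $P_\psi$ is the familiar projection chain $Q(A_i\times A_j)/\pi[A_i]$, and $\eta$ is the largest probability of leaving a piece in one step.

**THEOREM 1.2 (Flow Decomposition Theorem).** *Suppose that $\gamma:=\min_i\operatorname{Gap}(P_{[A_i]})$ and $\operatorname{Gap}(P_\psi)$ are positive. Then*

$$\frac1{\operatorname{Gap}(P)}\ \le\ 7\left[\frac1{\operatorname{Gap}(P_\psi)}+\frac\Theta\gamma\Big(1+\frac{\eta}{\operatorname{Gap}(P_\psi)}\Big)\right].\tag{5}$$

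For a reversible chain and a partition, (5) is the Poincaré bound of Jerrum, Son, Tetali and Vigoda (2004), up to the constant.

The next proposition shows that the factor in (4) is optimal, and that the time reversal cannot be dropped from the definition of a restriction.

**PROPOSITION 1.3.** (a) *For all integers $1\le\theta\le\Theta$ with $\Theta\ge2$, the factor $\theta/\Theta$ in (4) cannot be increased, even for finite reversible chains.*

(b) *For each $n\ge3$ there are a finite chain $P$ and a cover by two sets, with $\operatorname{Gap}(P_H)=1/2$, such that the following holds. Simply rejecting the moves that leave $A_i$ gives a chain with stationary distribution $\pi_{A_i}$ and gap at least $1/(4n)$, and yet $\operatorname{Gap}(P)=O(n^{-2})$.*

Decomposition goes back to unpublished work of Caracciolo, Pelissetto and Sokal, presented in Madras and Randall (2002). Later versions for reversible chains include Martin and Randall (2006), Pillai and Smith (2017), Ge, Lee and Risteski (2018) and Hermon and Salez (2023). The unified treatment of Qin (2025, Proposition 2) retains the factor $\Theta^{-2}$ for covers. In the reversible case our better factor needs only Section 4, which is a form of the Caracciolo–Pelissetto–Sokal projection argument [compare Qin (2026), Corollary 14]. The main contribution here is the removal of reversibility.

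The closest earlier nonreversible results assume additional structure. Qin (2024, 2025) bounds operator norms of chains that contain, or are built from, kernels preserving the conditional distributions. Dubail (2026) treats the product of a reversible kernel and an isometry whose projection is reversible, and names a general coarse-graining method for nonreversible chains as a goal. Eberle and Lörler (2026) develop singular value gap estimates for lifts. Theorems 1.1 and 1.2 assume nothing about the form of $P$.

Several of our ingredients are borrowed. Changing direction on rejection is the device of Gustafson (1998) and Diaconis, Holmes and Neal (2000). Hermon (2023) measures nonreversible relaxation at geometric times. Min–max formulas of the kind used in Section 2 appear in Gaudillière and Landim (2014) and Huang and Mao (2020). The key new step is Proposition 3.1. For disjoint pieces it is closely related to the Peskun ordering of Andrieu and Livingstone (2021).

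After an application and some examples in the remainder of this section, Section 2 expresses the gap through a quadratic form, and Section 3 localizes that form. Sections 4 and 5 prove Theorems 1.1 and 1.2. Appendix A supplies the estimates for the application, and Appendix B proves Proposition 1.3.

**1.1. *Persistent walks on unions of cubes.*** Let $D\subset\mathbb Z^d$ be finite and connected, with $|D|\ge3$. Let $\mu(D)$ be the smallest positive eigenvalue of its graph Laplacian. For an integer $\ell\ge2$, replace each $z\in D$ by the cube $C_z=\ell z+\{1,\dots,\ell\}^d$, and call the union $D_\ell$. This domain may have any number of holes, corridors and reentrant corners.

A state is a pair $(x,v)$, with position $x\in D_\ell$ and velocity $v\in\{\pm e_1,\dots,\pm e_d\}$. The *transport step* $T$ sends $(x,v)$ to $(x+v,v)$ if $x+v\in D_\ell$, and to $(x,-v)$ otherwise. The *refreshment step* $R$ resamples $v$ uniformly. The persistent walk is

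$$P=(1-\ell^{-1})\,T+\ell^{-1}R.$$

Since $T$ is a permutation, the uniform distribution is stationary.

**THEOREM 1.4.** *There are positive constants $c$ and $C$, depending only on $d$, such that for all $D$ and $\ell$,*

$$c\,\frac{\mu(D)}{\ell}\le\operatorname{Gap}(P)\le C\,\frac{\mu(D)}{\ell}.$$

*The reversible chains $(P+P^*)/2$ and $P^*P$ have gaps at most $C\mu(D)/\ell^2$.*

To obtain the lower bound, take one piece for each edge $zz'$ of $D$, consisting of the states with position in the box $C_z\cup C_{z'}$. Then $\Theta\le2d$. Appendix A shows that each restriction has gap at least $c/\ell$ and that $\operatorname{Gap}(P_H)\ge c\mu(D)$. Theorem 1.1 therefore gives the correct order for every $D$, whereas a bound through either reversibilization loses a factor of order $\ell$.

On tori the acceleration of persistent walks is known [Diaconis, Holmes and Neal (2000); Eberle and Lörler (2026)]. For Langevin dynamics in domains with a bound on the boundary curvature, see Du, Feng and Zhu (2026).

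**1.2. *Other ways to use the theorems.*** The gap of $P_{[A]}$ is at least the gap (1) of the signed chain $(X_t,S_t)$, since (2) involves fewer functions. It is also at least the gap of the ordinary restriction of $(P+P^*)/2$ to $A$: take $k=0$ in (8) below and use Lemma 2.2. Thus Theorem 1.1 is never weaker than what one gets by symmetrizing first. A third lower bound, by minorization, is Corollary 2.3.

For an example of drift between pieces, let $P$ be rotation by one step on a cycle of length $m\ell$, with $m\ge3$ and $\ell\ge2$. Let $\psi_i$ be the tent function of height $1$ and slopes $\pm1/\ell$ centered at $i\ell$, and let $A_i$ be its support. Each restriction sweeps back and forth along an arc, so $\gamma\ge c/\ell$ by Corollary 2.3. Moreover $\eta=1/\ell$, and $P_\psi$ moves from $i$ to $i+1$ with probability $1/\ell$ and otherwise stays put. Theorem 1.2 gives $1/\operatorname{Gap}(P)=O(m\ell)$, which is the true order. The symmetrized chain has relaxation time of order $(m\ell)^2$.

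**2. The gap as a Poincaré constant.** We begin by reconciling the two definitions of the gap.

**LEMMA 2.1.** *For a stationary Markov chain with kernel $P$, condition (2) holds if and only if $\lambda\le\operatorname{Gap}(P)$.*

**PROOF.** Let $f$ have mean zero, and put

$$u:=E[f(X_N)\mid X_0=\cdot\,]=\lambda(\lambda+L)^{-1}f.$$

The map $f\mapsto u$ is a bijection of the mean-zero functions, and $f-u=Lu/\lambda$. Hence

$$\|f\|^2-2\langle f,u\rangle=\|f-u\|^2-\|u\|^2=\lambda^{-2}\|Lu\|^2-\|u\|^2.\tag{6}$$

Condition (2) says that the left side is always nonnegative. ∎

The chains $P$ and $P^*$ have the same autocovariances. So does $P_{[\Omega]}$, which is a mixture of the two. Therefore

$$\operatorname{Gap}(P)=\operatorname{Gap}(P^*)=\operatorname{Gap}(P_{[\Omega]}).\tag{7}$$

Since $\langle u,L^*u\rangle\ge0$, it follows that $\|(\lambda+L^*)u\|^2\ge(\lambda^2+\operatorname{Gap}(P)^2)\|u\|^2$ for mean-zero $u$. In $N$ steps a density is transformed by $\lambda(\lambda+L^*)^{-1}$, which justifies the assertion about $\chi^2$ distance in Section 1.

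Fix $A$ and $\lambda>0$. Let $\langle\cdot,\cdot\rangle_A$ be the inner product of $L^2(A,\pi)$, where $\pi$ is not renormalized. For $g,k\in L^2(A,\pi)$, put

$$\xi(x,y):=g(x)-g(y)-k(x)-k(y),$$

and define

$$\Lambda_{A,\lambda}(g,k):=\frac12\iint_{A\times A}\xi^2\,dQ-(2+\lambda)\int_Ak^2\,d\pi,\qquad
F_{A,\lambda}(g):=\sup_k\Lambda_{A,\lambda}(g,k).\tag{8}$$

The form $F_{A,\lambda}$ will replace the Dirichlet form. It is nonnegative (take $k=0$), and it is nonincreasing in $\lambda$. We also write

$$\xi_+(x):=\int_A\xi(x,y)P(x,dy),\qquad\xi_-(x):=\int_A\xi(y,x)P^*(x,dy),$$

$$V_A(g):=\min_{a\in\mathbb R}\int_A(g-a)^2\,d\pi.$$

**LEMMA 2.2.** (a) *The supremum in (8) is attained at a unique $k$, characterized by*

$$\xi_++\xi_-=-2(2+\lambda)k.\tag{9}$$

*There is a bounded, self-adjoint, nonnegative operator $M$ with $M1=0$ such that $F_{A,\lambda}(g)=\langle g,Mg\rangle_A$.*

(b) *For the process $P_{[A]}$ we have $E[f(X_N)\mid X_0=\cdot\,]=\lambda(\lambda+M)^{-1}f$.*

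(c) *$\operatorname{Gap}(P_{[A]})\ge\lambda$ if and only if*

$$F_{A,\lambda}(g)\ge\lambda V_A(g)\quad\text{for all }g.\tag{10}$$

**PROOF.** (a) Both marginals of $Q$ equal $\pi$. Hence $\Lambda_{A,\lambda}$ is a bounded quadratic form in the pair $(g,k)$, and

$$\frac12\iint_{A\times A}(k(x)+k(y))^2\,dQ\le2\int_Ak^2\,d\pi.$$

The part of $\Lambda_{A,\lambda}$ that is quadratic in $k$ is thus at most $-\lambda\int_Ak^2\,d\pi$. So there is a unique critical point in $k$. It is the maximizer, and it is a bounded linear function of $g$. It follows that $F_{A,\lambda}$ is a bounded nonnegative quadratic form, and it vanishes on constants. This gives $M$.

The partial gradients of $\Lambda_{A,\lambda}$ are

$$\nabla_g\Lambda_{A,\lambda}=\xi_+-\xi_-,\qquad\nabla_k\Lambda_{A,\lambda}=-\xi_+-\xi_--2(2+\lambda)k.$$

The second formula gives (9). By the chain rule, the first shows that

$$2Mg=\xi_+-\xi_-\quad\text{when $k$ is the maximizer.}\tag{11}$$

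(b) Let $u(x)$ and $v(x)$ be the expectations of $f(X_N)$ starting from $(x,+)$ and from $(x,-)$. Both are square integrable, by stationarity. Take $g=(u+v)/2$ and $k=(u-v)/2$. Then $g=E[f(X_N)\mid X_0=\cdot\,]$ and $\xi(x,y)=v(x)-u(y)$. Conditioning on whether $N=0$, and then on the first step, gives

$$(1+\lambda)u=\lambda f+v-\xi_+,\qquad(1+\lambda)v=\lambda f+u+\xi_-.$$

The difference of these equations is (9), so $k$ is the maximizer for $g$. Their sum is $\xi_+-\xi_-=2\lambda(f-g)$. Now (11) yields $(\lambda+M)g=\lambda f$.

(c) By (b), condition (2) says that $\lambda(\lambda+M)^{-1}\le\frac12$ on the mean-zero functions. By the spectral theorem this is equivalent to $M\ge\lambda$ there, which is (10). If (10) holds for one $\lambda$, then it holds for all smaller ones, since $F_{A,\lambda}$ is nonincreasing in $\lambda$. Finally, the covariance in (2) is continuous in $\lambda$. Hence the positive numbers satisfying (2) are exactly those not exceeding $\operatorname{Gap}(P_{[A]})$. ∎

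**COROLLARY 2.3.** *Suppose that $P_{[A]}$ satisfies $\Pr(X_{N_\lambda}\in\cdot\mid X_0=x)\ge\varepsilon\pi_A(\cdot)$ for all $x\in A$, where $0<\varepsilon<1$. Then $\operatorname{Gap}(P_{[A]})\ge\varepsilon\lambda$.*

**PROOF.** The kernel in question is $\varepsilon\pi_A$ plus $1-\varepsilon$ times a kernel that preserves $\pi_A$. So $\lambda(\lambda+M)^{-1}\le1-\varepsilon$ on the mean-zero functions, and hence $M\ge\varepsilon\lambda$ there. Thus $F_{A,\varepsilon\lambda}\ge F_{A,\lambda}\ge\varepsilon\lambda V_A$, and Lemma 2.2(c) applies. ∎

For $A=\Omega$ there is a convenient second formula. Let $\mathcal E(g):=\langle g,Lg\rangle\ge0$ be the Dirichlet form. Expanding the square in (8) gives

$$\begin{aligned}
\Lambda_{\Omega,\lambda}(g,k)&=\langle g-k,L(g+k)\rangle-\lambda\|k\|^2\\
&=\mathcal E(g)-\mathcal E(k)+\langle k,(P-P^*)g\rangle-\lambda\|k\|^2.
\end{aligned}\tag{12}$$

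This also equals $2\mathcal E(g)-\mathcal E(g+k)+2\langle k,L^*g\rangle-\lambda\|k\|^2$. Consequently

$$F_{\Omega,\lambda}(g)\le2\mathcal E(g)+\lambda^{-1}\|L^*g\|^2.\tag{13}$$

**3. Localizing the energy.** A Dirichlet form is a sum of nonnegative local terms, and this is why it behaves well under covers. The form in (8) contains a negative term and a supremum, and the maximizer changes from one set to another. Nevertheless, a single nonnegative density controls it on all sets at once.

**PROPOSITION 3.1.** *For every $g\in L^2(\pi)$ and $\lambda>0$ there is a function $e\ge0$ such that*

$$F_{\Omega,\lambda}(g)=\int_\Omega e\,d\pi\qquad\text{and}\qquad F_{A,\lambda}(g)\le\int_Ae\,d\pi\quad\text{for every }A.$$

*In particular,*

$$\sum_{i=1}^mF_{A_i,\lambda}(g)\le\Theta\,F_{\Omega,\lambda}(g).\tag{14}$$

**PROOF.** Let $k$ be the maximizer for $g$ on the whole space $\Omega$. Throughout the proof, $\xi$ and $\xi_\pm$ refer to this pair $(g,k)$ on $\Omega$. Define

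$$e(x):=\frac14\int\xi(x,y)^2P(x,dy)+\frac14\int\xi(y,x)^2P^*(x,dy)-(2+\lambda)k(x)^2.$$

Its integral is $\Lambda_{\Omega,\lambda}(g,k)=F_{\Omega,\lambda}(g)$. By Jensen's inequality and (9), the first two terms add up to at least

$$\frac{\xi_+^2+\xi_-^2}{4}\ge\frac{(\xi_++\xi_-)^2}{8}=\frac{(2+\lambda)^2}{2}\,k^2\ge(2+\lambda)k^2.$$

Thus $e\ge0$ almost everywhere.

Now fix $A$, and write an arbitrary element of $L^2(A,\pi)$ as $k+\phi$. For $x,y\in A$, convexity gives

$$\frac12\big(\xi(x,y)-\phi(x)-\phi(y)\big)^2\le\frac14\big(\xi(x,y)-2\phi(x)\big)^2+\frac14\big(\xi(x,y)-2\phi(y)\big)^2.$$

Integrate against $Q$ over $A\times A$. On the right, enlarge the domain of the first integral to $A\times\Omega$ and that of the second to $\Omega\times A$. Expanding the squares, we obtain

$$\begin{aligned}
\Lambda_{A,\lambda}(g,k+\phi)&\le\int_A\Big[e+(2+\lambda)k^2-\phi\,(\xi_++\xi_-)+2\phi^2-(2+\lambda)(k+\phi)^2\Big]d\pi\\
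&=\int_A\big(e-\lambda\phi^2\big)\,d\pi,
\end{aligned}$$

where the terms linear in $\phi$ cancel by (9). Taking the supremum over $\phi$ gives $F_{A,\lambda}(g)\le\int_Ae\,d\pi$. Finally, (14) follows from $e\ge0$ and $n(x)\le\Theta$. ∎

**4. Cover decomposition.** The remaining ingredient of Theorem 1.1 concerns only the measure and the cover.

**LEMMA 4.1.** *Let $h=\operatorname{Gap}(P_H)$. Then $h\le1$, and for every $g\in L^2(\pi)$,*

$$\sum_iV_{A_i}(g)\ge\theta h\,V_\Omega(g).$$

**PROOF.** Let $Z=\sum_i\pi[A_i]$, and let $(Y,J)$ have law $Z^{-1}1_{A_i}(x)\pi(dx)$ on pairs $(x,i)$. The marginals are $\nu(dx)=n(x)\pi(dx)/Z$ and $c_i=\pi[A_i]/Z$. Define $B:L^2(\nu)\to L^2(c)$ by $Bg(i)=E[g(Y)\mid J=i]$. Its adjoint averages over the indices $i$ with $x\in A_i$. So $BB^*$ is a stochastic matrix, and

$$BB^*(i,j)=\frac1{\pi[A_i]}\int_{A_i\cap A_j}\frac{\pi(dx)}{n(x)}\ge P_H(i,j)\qquad(i\ne j).$$

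Both matrices are reversible with respect to $c$. Comparing their Dirichlet forms gives the operator inequalities

$$I-P_H\le I-BB^*\le I.\tag{15}$$

Hence $h\le1$, and $B^*$ has squared norm at most $1-h$ on the mean-zero functions. Since $B$ and $B^*$ preserve means, the same is true of $B$. Therefore

$$\begin{aligned}
\sum_iV_{A_i}(g)&=Z\big(\operatorname{Var}_\nu g-\operatorname{Var}_cBg\big)\ge hZ\operatorname{Var}_\nu g\\
&=h\min_a\int(g-a)^2\,n\,d\pi\ge\theta h\,V_\Omega(g).\qquad∎
\end{aligned}$$

**PROOF OF THEOREM 1.1.** Let $\gamma=\min_i\operatorname{Gap}(P_{[A_i]})$ and $\lambda=\theta h\gamma/\Theta$. We may assume that $\lambda>0$. Note that $\lambda\le\gamma$. For every $g\in L^2(\pi)$,

$$\begin{aligned}
F_{\Omega,\lambda}(g)\ \ge\ F_{\Omega,\gamma}(g)\ &\ge\ \frac1\Theta\sum_iF_{A_i,\gamma}(g)&&\text{[by (14)]}\\
&\ge\ \frac\gamma\Theta\sum_iV_{A_i}(g)&&\text{[by Lemma 2.2(c)]}\\
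&\ge\ \lambda V_\Omega(g)&&\text{[by Lemma 4.1].}
\end{aligned}\tag{16}$$

Lemma 2.2(c) and (7) now give $\operatorname{Gap}(P)\ge\lambda$. ∎

**REMARK.** The proof bounds the higher singular values as well. Let $\Omega$ be finite with $\pi>0$. Let $0=\sigma_0\le\sigma_1\le\cdots$ be the singular values of $L$, and let $0=h_0\le h_1\le\cdots$ be the eigenvalues of $I-P_H$. Then

$$\sigma_j\ge\frac\theta\Theta\,h_j\,\gamma\qquad(j<\min\{m,|\Omega|\}).$$

To see this, call the right side $\lambda$ and assume it is positive. By (15), $h_j\le1$ and $B^*B$ has at most $j$ eigenvalues above $1-h_j$. Hence $\sum_iV_{A_i}(g)\ge\theta h_j\|g\|^2$ on a subspace of codimension at most $j$. As in (16), the operator $M$ of $F_{\Omega,\lambda}$ then has at most $j$ eigenvalues below $\lambda$. By Lemma 2.2(b) and (6), which does not require mean zero, $\|Lu\|\ge\lambda\|u\|$ on a subspace of codimension at most $j$.

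**5. Flow decomposition.** Here we prove Theorem 1.2. Write $h=\operatorname{Gap}(P_\psi)$. Let $u$ have mean zero and norm one, and put

$$s=\|L^*u\|,\qquad a=\frac sh,\qquad b=\frac{\Theta s}{\gamma}.$$

In view of (7), it suffices to show that

$$a+b\,(1+\eta/h)>1/7.\tag{17}$$

We first bound the variation of $u$ within the pieces. Let $\beta^2=\sum_iV_{A_i}(u)$. Lemma 2.2(c), (14) and (13), together with $\mathcal E(u)\le s$, give

$$\beta^2\le\frac\Theta\gamma F_{\Omega,\gamma}(u)\le\frac\Theta\gamma\Big(2s+\frac{s^2}\gamma\Big)\le b(2+b).\tag{18}$$

Next we bound the variation between the pieces. Let $(X,Y)$ have law $Q$, and given $(X,Y)$ let $(J,J')$ have law $\kappa_{XY}$. This construction has three properties:

- $(J,J')$ is one stationary step of $P_\psi$.
- $(X,J)$ and $(Y,J')$ both have law $\psi_i(x)\pi(dx)$.
- $J'$ and $X$ are conditionally independent given $Y$.

Let $\bar u(i)=\int u\,d\pi_{A_i}$, let $r=u(X)-\bar u(J)$, and let $\alpha^2=\operatorname{Var}\bar u(J)$. Since $\psi_i\le1_{A_i}$, we have $Er^2\le\beta^2$, and so

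$$1\le\alpha+\beta.\tag{19}$$

The definition of $\eta$ gives

$$E\big[r^2\,1_{\{J\ne J'\}}\big]=\sum_i\iint(\psi_i(x)-\psi_i(y))_+\,(u(x)-\bar u(i))^2\,Q(dx,dy)\le\eta\beta^2.\tag{20}$$

Let $w$ be the mean-zero solution of $(I-P_\psi)w=\bar u-E\bar u(J)$. Its norm in $L^2(p)$ is at most $\alpha/h$, so

$$E\big(w(J)-w(J')\big)^2=2\langle w,(I-P_\psi)w\rangle_p\le2\alpha^2/h.\tag{21}$$

By the three properties above,

$$\begin{aligned}
\alpha^2&=E\big[(w(J)-w(J'))\,\bar u(J)\big]\\
&=E\big[w(J')\,(u(Y)-u(X))\big]-E\big[(w(J)-w(J'))\,r\big]\\
&=E\big[w(J')\,L^*u(Y)\big]-E\big[(w(J)-w(J'))\,r\,1_{\{J\ne J'\}}\big].
\end{aligned}$$

The Cauchy–Schwarz inequality with (20) and (21) yields $\alpha\le a+\beta\sqrt{2\eta/h}$. Combining this with (19), we get

$$1-a\le\big(1+\sqrt{2\eta/h}\big)\beta\le\sqrt{3(1+\eta/h)}\;\beta.$$

Suppose that (17) fails. Then $a,b\le1/7$, and (18) gives

$$1-2a\le(1-a)^2\le3(2+b)\,b\,(1+\eta/h)\le\frac{45}7\Big(\frac17-a\Big)<1-2a.$$

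This contradiction proves the theorem. ∎

## APPENDIX

**A. The persistent walk.** We prove Theorem 1.4 in three steps. The constants $c$ and $C$ depend only on $d$ and may change from line to line. Write $\mu=\mu(D)$, and note that $\mu\le4d$.

*The restrictions.* Fix a piece $A$. It has $4d\ell^d$ states, and its box has sides at most $2\ell$. Since $P^*=(1-\ell^{-1})T^{-1}+\ell^{-1}R$, the signed chain refreshes with probability $1/\ell$ at each step, whatever its sign.

A transport step from $(x,v,s)$ moves the position to $x+sv$ if that point is in the box. Otherwise the position is unchanged and the walk turns around: $v$ changes sign if $x+sv\notin D_\ell$, and $s$ changes sign if $x+sv\in D_\ell$. Between refreshments, then, the position sweeps back and forth along a segment of $q\le2\ell$ sites. Which variable changes sign at a turn depends only on the end of the segment, so the whole state returns after $4q$ steps. On this periodic orbit the initial state belongs to a full sweep during which $v$ is constant. Hence, starting from $(x,v,s)$, every pair $(y,v)$ with $y$ on the segment is reached in fewer than $8\ell$ transport steps.

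Take $\lambda=1/\ell$, and fix an initial signed state and a target $(y,v')\in A$. Choose velocities $v_1,\dots,v_d$, one along each axis, with $v_d=v'$. For $t_0\in\{0,\dots,\ell-1\}$, consider the following event.

1. The first $t_0$ steps are transport steps.
2. For $j=1,\dots,d$ in turn, a refreshment selects $v_j$. Transport steps follow until the corresponding coordinate agrees with that of $y$ and the velocity is $v_j$.
3. The time $N$ equals the total number of these steps.

The total is at most $(8d+1)\ell$. So the event has probability at least

$$(2d\ell)^{-d}\,\frac1{\ell+1}\Big(\frac{1-1/\ell}{1+1/\ell}\Big)^{(8d+1)\ell}\ge c\,\ell^{-d-1}.$$

These $\ell$ events are disjoint, and on each of them $X_N=(y,v')$. Thus Corollary 2.3 applies with $\varepsilon=c$, and $\operatorname{Gap}(P_{[A]})\ge c/\ell$.

*The chain $P_H$.* Its states are the edges of $D$, and $P_H(e,e')=1/(2\Theta)$ when the distinct edges $e$ and $e'$ share a vertex, written $e\sim e'$. Given numbers $a_e$, let $b_z$ be their average over the edges at $z$, and let $\bar b$ be the average of the $b_z$. Put

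$$S:=\sum_z\sum_{e\ni z}(a_e-b_z)^2\le\sum_{e\sim e'}(a_e-a_{e'})^2,$$

where the last sum is over unordered pairs. The sum of $(b_z-b_{z'})^2$ over the edges $zz'$ is at most $2S$. Hence

$$\sum_e(a_e-\bar b)^2\le S+2d\sum_z(b_z-\bar b)^2\le\Big(1+\frac{4d}\mu\Big)S\le\frac{8d}\mu S.$$

So $\operatorname{Gap}(P_H)\ge\mu/(32d^2)$, and Theorem 1.1 gives $\operatorname{Gap}(P)\ge c\mu/\ell$.

*The upper bounds.* Now let $b$ be an eigenvector of the Laplacian of $D$ with eigenvalue $\mu$, normalized so that $\sum_zb_z^2=|D|$. Using the graph distance in $D_\ell$, define

$$\chi_z(x)=\Big(1-\frac{4\operatorname{dist}(x,C_z)}\ell\Big)_+,\qquad g(x)=\frac{\sum_z\chi_z(x)b_z}{\sum_z\chi_z(x)}.$$

We regard $g$ as a function on $\Omega$ that ignores the velocity. It equals $b_z$ on a central subcube containing at least a fraction $2^{-d}$ of $C_z$. Since $b$ has mean zero, $V_\Omega(g)\ge2^{-d}$.

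Let $x\in C_z$, and let $y$ be a neighbor of $x$ in $D_\ell$. If $\chi_{z'}$ is nonzero at $x$ or $y$, then a path of length less than $\ell$ joins $x$ to $C_{z'}$. Such a path meets at most $3^d$ cubes, so $z'$ is within graph distance $3^d$ of $z$ in $D$. Each $\chi_{z'}$ is $(4/\ell)$-Lipschitz, and the denominator of $g$ is at least $1$. Therefore $|g(x)-g(y)|\le C\ell^{-1}\max|b_{z'}-b_z|$, with the maximum over those $z'$. Squaring and summing, and using that $D$ has degrees at most $2d$, we find

$$\|g-Tg\|^2\le C\mu/\ell^2.$$

Now $\mathcal E(g)\le\frac12\|g-Tg\|^2$ and $\|g\|^2-\|Pg\|^2\le2\mathcal E(g)$. This proves the assertions about $(P+P^*)/2$ and $P^*P$.

Finally, $T^{-1}g(x,v)=Tg(x,-v)$. So $(P-P^*)g$ is odd in $v$ and is annihilated by $R$. Its norm is at most $2\|g-Tg\|$. Since $\mathcal E(k)\ge\ell^{-1}\|k-Rk\|^2$, equation (12) gives, for all $k$ and $\lambda$,

$$\Lambda_{\Omega,\lambda}(g,k)\le\mathcal E(g)+2\|k-Rk\|\,\|g-Tg\|-\ell^{-1}\|k-Rk\|^2\le\big(\ell+\tfrac12\big)\|g-Tg\|^2.$$

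Lemma 2.2(c), applied with $\lambda=\operatorname{Gap}(P)$, shows that $\operatorname{Gap}(P)\le C\mu/\ell$. ∎

**B. Two extremal examples.**

**PROOF OF PROPOSITION 1.3(a).** Let $i$ and $r$ range over the integers modulo $\Theta$, and fix $0<\varepsilon<1/\theta$. The states are $x_{ir}$, $y_i$, $z_i$ and $o_r$, with respective weights $1/\theta$, $\varepsilon$, $\varepsilon^2$ and $\varepsilon$. Put conductance $\tau=\varepsilon^2/(\Theta+1)$ on all the edges $x_{ir}y_i$ and $z_io_r$, and conductance $\delta\in(0,\tau)$ on the edges $y_iz_i$. The chain $P$ crosses an edge with probability equal to its conductance divided by the weight of the current state, and otherwise stays put. It is reversible with respect to the normalized weights.

The pieces are

$$A_{ir}=\{x_{i,r},\dots,x_{i,r+\theta-1},\ y_i,\ z_i,\ o_r\}.$$

Each has weight $(1+\varepsilon)^2$. Every $x_{ir}$ lies in $\theta$ pieces, and every other state lies in $\Theta$ pieces.

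Two pieces with the same $i$, or the same $r$, share weight at least $\varepsilon$. So, off the diagonal, $P_H$ dominates the chain that changes either one of the two indices to each other value with probability $\varepsilon/(\Theta(1+\varepsilon)^2)$. Hence

$$\operatorname{Gap}(P_H)\ge\frac{\varepsilon}{(1+\varepsilon)^2}.$$

At $\delta=0$ each restriction has exactly two communicating classes, of weights $1+\varepsilon$ and $\varepsilon(1+\varepsilon)$. First-order perturbation of the double eigenvalue $0$ gives, as $\delta\to0$,

$$\operatorname{Gap}(P_{[A_{ir}]})=\delta\Big(\frac1{1+\varepsilon}+\frac1{\varepsilon(1+\varepsilon)}\Big)+o(\delta)=\frac\delta\varepsilon+o(\delta).$$

Take the test function that equals $1$ at $y_0$ and at all $x_{0r}$, equals $-1$ at $y_1$ and at all $x_{1r}$, and vanishes elsewhere. Its Rayleigh quotient is $\delta/(\Theta/\theta+\varepsilon)$, so $\operatorname{Gap}(P)\le\delta\theta/\Theta$. Therefore

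$$\limsup_{\delta\to0}\frac{\operatorname{Gap}(P)}{\operatorname{Gap}(P_H)\,\min_{i,r}\operatorname{Gap}(P_{[A_{ir}]})}\le(1+\varepsilon)^2\,\frac\theta\Theta.$$

Now let $\varepsilon\to0$. ∎

**PROOF OF PROPOSITION 1.3(b).** Let $\Omega=\mathbb Z_n\times\{-1,0,1\}$ with the uniform distribution. With probability $1/2$ the chain moves from $(x,r)$ to $(x+r,r)$, and otherwise it resamples $r$ uniformly. The pieces are $\mathbb Z_n\times\{0,1\}$ and $\mathbb Z_n\times\{0,-1\}$. Then $P_H(1,2)=P_H(2,1)=1/4$, so $\operatorname{Gap}(P_H)=1/2$.

Simple rejection gives a doubly stochastic chain $K$ on each piece. At frequency $\omega\in(2\pi/n)\mathbb Z$, the operator $I-K$ acts as

$$\begin{pmatrix}1/6&-1/6\\-1/6&1/6+(1-e^{\pm i\omega})/2\end{pmatrix}.$$

This matrix has norm at most $4/3$. If $e^{i\omega}\ne1$, its determinant has modulus $|1-e^{i\omega}|/12\ge1/(3n)$, so both singular values are at least $1/(4n)$. If $e^{i\omega}=1$, the singular values are $0$, which belongs to the constants, and $1/3$. Hence $\operatorname{Gap}(K)\ge1/(4n)$.

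For the full chain, let $\varphi(x)=\cos(2\pi x/n)$ and $u(x,r)=\varphi(x)+r\varphi'(x)$. Then $u$ has mean zero and $\|u\|^2\ge1/2$, while

$$Lu(x,r)=\tfrac12\big[\varphi(x)+r\varphi'(x)-\varphi(x+r)\big]+\tfrac r2\big[\varphi'(x)-\varphi'(x+r)\big]=O(n^{-2}).$$

Thus $\operatorname{Gap}(P)=O(n^{-2})$. ∎
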